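# The Price of Preserving Order When Repairing Regressors for Fairness at Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric repair, like other barycenter methods for making a regressor fair at all thresholds, never reorders two members of the same group. We determine what this restriction costs in $\ell_1$ risk. Suppose that an unrestricted repair of the Bayes regressor attains fairness with risk $r$. For Equal Opportunity, the best order-preserving repair has worst-case risk $r\ln(1/r)+O(r)$. If it may randomize, with acceptance probabilities that increase with the score, this falls to $\frac14r\ln(1/r)+O(r)$. For Equalized Odds, the two answers are $\frac12$ and $(1+o(1))\,r\ln(1/r)$. The last bound rests on a new inequality for stochastically monotone martingale couplings, whose leading constant is also sharp.

## 1 Introduction

A score is often deployed before its decision threshold is settled, so it is useful to make it fair at all thresholds at once. For Demographic Parity, optimal transport does this while changing as few decisions as possible [11]. The solution also keeps the ranking inside each group, so nobody is overtaken by a member of their own group with a lower score.

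Kwegyir-Aggrey et al. [14] carry this approach over to Equal Opportunity and Equalized Odds. They pose the problem of minimizing $\ell_1$ risk under a constraint on *Distributional Parity*, and they search for a solution along the one-parameter path of *geometric repair* [7]. On their benchmarks, the best point of this path removes most of the disparity. A natural way to improve their method is to search over more order-preserving maps, or over lotteries among them. This raises a question: *how close can any order-preserving method come to the optimal repair?*

**Our Work.** We answer this question with sharp leading constants. **(1)** We construct instances on which every order-preserving repair loses a logarithmic factor, even with randomization. Hence no enlargement of geometric repair that preserves order is Pareto optimal for Equal Opportunity or Equalized Odds, or within a constant factor of optimal. **(2)** For Equal Opportunity, we prove matching upper bounds for any number of groups and any fairness tolerance. Asymptotically, randomization saves exactly a factor of four. **(3)** For exact Equalized Odds, deterministic order-preserving repairs may be forced to be constant. We give a randomized one that matches our lower bound. **(4)** To do so, we show that two laws on $[0,1]$ in convex order, at Wasserstein distance $w$, admit a stochastically monotone martingale coupling of cost at most $\frac12w\ln(1/w)+10w$. The constant $\frac12$ is optimal.

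## 2 Background

Let $X$ be a feature vector, $Y\in\{0,1\}$ a label, and $G$ a protected attribute with finitely many values, of probabilities $\rho_g>0$. Write $S=f(X,G)$ for the score and $\mu_g$ for its law in group $g$. Let $F_g$ and $Q_g$ be the distribution and quantile functions of $\mu_g$, and let $p_g$ be its mean. We adopt the two standing hypotheses of [14].

**Assumption 2.1.** The score is $S=\Pr[Y=1\mid X,G]$, and each $\mu_g$ is absolutely continuous.

In particular, $p_g\in(0,1)$ is the base rate of group $g$. A *repair* is a random variable $Z\in[0,1]$ computed from $X$, $G$ and independent randomness. Thus $\Pr[Y=1\mid S,G,Z]=S$. Its *acceptance functions* are
$$h_{g,\tau}(x)=\Pr[Z>\tau\mid S=x,\ G=g].$$
Its positive, true positive and false positive rates are
$$\mathrm{PR}_g(\tau)=\int h_{g,\tau}\,d\mu_g,\quad \mathrm{TPR}_g(\tau)=\int \frac{x}{p_g}h_{g,\tau}\,d\mu_g,\quad \mathrm{FPR}_g(\tau)=\int \frac{1-x}{1-p_g}h_{g,\tau}\,d\mu_g .$$
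For each such rate $\gamma$, Distributional Parity is measured by
$$\mathcal U_\gamma(Z)=\max_{g,g'}\int_0^1|\gamma_g(\tau)-\gamma_{g'}(\tau)|\,d\tau .$$
For Equalized Odds we put $\mathcal U_{\mathrm{EO}}=\mathcal U_{\mathrm{TPR}}+\mathcal U_{\mathrm{FPR}}$. Rates are right-continuous, so $\mathcal U_\gamma=0$ means parity at every threshold. The risk of a repair is
$$\mathcal R(Z)=\mathbb E|Z-S|=\sum_g\rho_g\int_0^1\phi_g(\tau)\,d\tau,\qquad \phi_g(\tau)=\int\big|h_{g,\tau}(x)-\mathbf 1_{x>\tau}\big|\,d\mu_g(x). \tag{1}$$

### 2.1 Convex Order and Isotonic Regression

**Convex Order.** For laws on $[0,1]$ with quantile functions $Q$ and $q$, the Wasserstein distance is $\mathcal W_1=\int_0^1|Q-q|$. It is also the $L^1$ distance between the distribution functions, and the least expected distance under a coupling. We write $q\prec Q$ if $\int_0^u(q-Q)\ge0$ for all $u$, with equality at $u=1$. This is the convex order. It holds whenever $Q$ is the quantile function of a random variable and $q$ is that of one of its conditional expectations.

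**Isotonic Regression.** Let $\Pi$ be the projection of $L^2[0,p]$ onto the nondecreasing functions. It is continuous and fixes constants, and $h\le h'$ implies $\Pi h\le\Pi h'$. The primitive of $\Pi h$ is the greatest convex minorant of the primitive of $h$. In particular, $\Pi$ preserves integrals [1].

**A Note on the Risk.** By (1), $\mathcal R$ is the fraction of decisions that the repair changes, averaged over thresholds [11]. It is the objective of [14] and the subject of all our bounds. It is different from the error rate against the labels.

## 3 An Order-Preserving View of Repair

**Definition 3.1.** A repair is *monotone* if $Z=T_G(S)$ for nondecreasing maps $T_g$. It is *stochastically monotone* if every $h_{g,\tau}$ has a nondecreasing version.

The second class contains every lottery over monotone repairs. The first contains geometric repair, which for two groups $a,b$ is
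$$f_\lambda=(1-\lambda)S+\lambda\,(\rho_aQ_a+\rho_bQ_b)(F_G(S)),\qquad\lambda\in[0,1].$$
The convexity in $\lambda$ on which [14] relies extends to the entire first class.

**Proposition 3.1.** *On monotone repairs, $\mathcal R$ and every $\mathcal U_\gamma$ are convex functions of the maps $(T_g)$. Moreover, any repair can be replaced by a monotone one with the same positive rates and no larger risk.*

### 3.1 Post-Processing Under an Order Constraint

Passing from the path $f_\lambda$ to all monotone repairs can help a great deal.

**Proposition 3.2.** *For any two group proportions and $0<m\le1/100$, there is an instance on which $\mathcal U_{\mathrm{TPR}}(f_\lambda)\ge\rho_a-10m$ for all $\lambda$, while a monotone repair attains $\mathcal U_{\mathrm{EO}}=0$ with risk at most $2m$.*

We therefore compare whole classes. Let
$$R_\gamma(c)=\inf\{\mathcal R(Z):\mathcal U_\gamma(Z)\le c\}.$$
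Define $R^{\mathrm{mon}}_\gamma(c)$ and $R^{\mathrm{sto}}_\gamma(c)$ by restricting $Z$ to be monotone or stochastically monotone.

**Definition 3.2 (Price of Order).** Let $\Phi^{\mathrm{mon}}_\gamma(r)$ be the supremum of $R^{\mathrm{mon}}_\gamma(0)$ over all instances with $R_\gamma(0)\le r$. Define $\Phi^{\mathrm{sto}}_\gamma(r)$ in the same way.

For $\gamma=\mathrm{PR}$, Proposition 3.1 shows that the three optimal risks coincide. The other metrics behave differently.

## 4 Determining the Price of Order

**Theorem 4.1.** *As $r\to0$, the price of order is as follows.*

| $\gamma$ | $\Phi_\gamma^{\mathrm{mon}}(r)$ | $\Phi_\gamma^{\mathrm{sto}}(r)$ |
|---|---|---|
| TPR or FPR | $r\ln\frac1r+O(r)$ | $\frac14\,r\ln\frac1r+O(r)$ |
| EO | $\frac12$ | $r\ln\frac1r+O\big(r\ln\ln\frac1r\big)$ |

*The upper bounds do not depend on the number of groups. The lower bounds use two groups and a repair of risk at most $r$ that is a deterministic function of $(S,G)$.*

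This section states the upper bounds, and Section 6 gives the matching instances. All proofs are in the appendix.

### 4.1 Equal Opportunity

Among positives, the score has law proportional to $x\,\mu_g(dx)$. Moving one unit of positives with score $x$ therefore means moving $1/x$ units of people. To remove positives above a threshold, it is cheapest to demote the highest scores. A monotone repair must instead demote those just above the threshold, while a lottery can spread the demotions over everyone above it.

**Theorem 4.2.** *Let $Z$ be a repair with $\mathcal R(Z)\le r$, where $0<r\le1$. There are a monotone repair $Z'$ and a stochastically monotone repair $Z''$, both with the same true positive rates as $Z$ in every group and at every threshold, such that*
$$\mathcal R(Z')\le r\ln\tfrac1r+2r,\qquad \mathcal R(Z'')\le\tfrac14r\ln\tfrac1r+4r .$$

Since the rates are reproduced exactly, these bounds apply at every tolerance $c$.

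### 4.2 How Martingale Couplings Enable Equalized Odds

For Equalized Odds we must control both the law of the output and the probability of a positive label given the output. This calls for a martingale coupling. Without an order constraint, there is always one of cost at most $2\mathcal W_1$ [12]. The next theorem gives the sharp replacement under that constraint.

**Theorem 4.3.** *Let $q\prec Q$ be quantile functions with values in $[0,1]$, and let $w=\int_0^1|Q-q|$. There are random variables $U,V$, each uniform on $[0,1]$, such that*

1. *$\Pr[V>v\mid U=u]$ has a version nondecreasing in $u$, for every $v$;*
2. *$\mathbb E[Q(U)\mid V]=q(V)$;*
3. *$\mathbb E|Q(U)-q(V)|\le\frac12w\ln\frac1w+10w$, where $0\ln\frac10=0$.*

*The factor $\frac12$ cannot be lowered, whatever constant replaces $10$.*

The proof runs a Markov chain on ranks whose conditional means follow the path $(1-t)Q+tq$. This is the quantile interpolation of geometric repair, now carried out by mixing individuals. Applying the theorem in each group gives the following.

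**Theorem 4.4.** *Let $Z$ be a repair with $\mathcal U_{\mathrm{EO}}(Z)=0$ and $\mathcal R(Z)\le r$, where $0<r\le1$. There is a stochastically monotone repair $Z'$ with $\mathcal U_{\mathrm{EO}}(Z')=0$ and $\mathcal R(Z')\le r\ln\frac1r+21r$.*

## 5 Post-Processing Algorithms to Restore Order

The constructions start from an arbitrary repair $Z$ and act on population distributions. The monotone repair of Theorem 4.2 matches the quantiles of $S$ to those of $Z$ among the positives of each group. The two randomized repairs are as follows.

**Algorithm 1: Isotonic Repair.** *Input:* a repair $Z$.

1. For each $g$ and $\tau$, project $h_{g,\tau}$ onto the nondecreasing functions in $L^2(x\,\mu_g(dx))$, obtaining $\tilde h_{g,\tau}$.
2. *Output:* given $S=x$ and $G=g$, a draw from the law with survival function $\tau\mapsto\tilde h_{g,\tau}(x)$.

**Algorithm 2: Martingale Repair.** *Input:* a repair $Z$ with $\mathcal U_{\mathrm{EO}}(Z)=0$.

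1. Let $\kappa_y$ be the law of $Z$ given $Y=y$, which is common to all groups. Set $L=\frac{d\kappa_1}{d(\kappa_0+\kappa_1)}(Z)$. For $l\in[0,1]$, define
$$\eta_g(l)=\frac{p_gl}{p_gl+(1-p_g)(1-l)},\qquad \pi_l(g)\propto\rho_g\big(p_gl+(1-p_g)(1-l)\big).$$
2. In group $g$, apply Theorem 4.3 to $Q_g$ and the quantile function $q_g$ of $\eta_g(L)$. Draw $V$ given $U=F_g(S)$, and set $L'=\eta_g^{-1}(q_g(V))$.
3. *Output:* $z(L')$, where $z(l)$ is the smallest median of $\eta_g(l)$ under $g\sim\pi_l$.

## 6 Worst-Case Instances

Write $\mathrm{Un}[x,y]$ for the uniform law on $[x,y]$. Any two absolutely continuous laws $\mu_a,\mu_b$ define an instance satisfying Assumption 2.1: take $X=S$, and draw $Y=1$ with probability $S$.

**Instances for Equal Opportunity.** Fix $0<m\le1/100$ and set
$$\xi_a=m\,\mathrm{Un}[1-m,1]+(\tfrac12-m)\,\mathrm{Un}[0,m^2],\qquad \xi_b=\tfrac12\,\mathrm{Un}[0,4\bar m],$$
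where $\bar m=m-m^2/4-m^3/2$. Both measures have mass $\frac12$ and first moment $\bar m$. Let $P$ be the law with density proportional to $x^{-\alpha-1}$ on $[s,\frac12]$. Take $\mu_g=\frac12P+\xi_g$ and $\rho_a=\rho_b=\frac12$.

- *Instance A* has $\alpha=\frac12$ and $s=4m$.
- *Instance B* has $\alpha=2$ and $s=\sqrt m$.

**Instances for Equalized Odds.** Fix $0<\varepsilon\le1/20$ and any group proportions.

- *Instance C* has $\mu_a=\frac12\mathrm{Un}[0,\varepsilon]+\frac12\mathrm{Un}[1-\varepsilon,1]$, and $\mu_b$ is its image under $x\mapsto\frac12+(1-\varepsilon)(x-\frac12)$.
- *Instance D* has a further parameter $0<m\le\varepsilon^6$. Put $s^2=m\varepsilon(1+\varepsilon)$, $\ell=\frac12+2\varepsilon$ and $\ell'=\ell/(1+\varepsilon)$. Let $\beta$ have density $s^2|x-\frac12|^{-3}$ on $s\le|x-\frac12|\le\varepsilon$, so that its mass is $1-m-m/\varepsilon$. Take
$$\mu_a=\beta+m\,\mathrm{Un}[0,\varepsilon]+\tfrac m\varepsilon\,\mathrm{Un}[\ell,\ell+\varepsilon],\qquad \mu_b=\beta+\big(m+\tfrac m\varepsilon\big)\mathrm{Un}[\ell',\ell'+\varepsilon].$$

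**Results.** In each instance the two groups have equal base rates. The three logarithmic bounds hold even if the order-preserving repair is allowed a small disparity.

**Proposition 6.1.** *Let $r=(m+m^{3/2})/2$. Instances A and B have $R_{\mathrm{TPR}}(0)\le r$. On Instance A, $R^{\mathrm{mon}}_{\mathrm{TPR}}(r^2)\ge r\ln\frac1r-O(r)$. On Instance B, $R^{\mathrm{sto}}_{\mathrm{TPR}}(r^2)\ge\frac14r\ln\frac1r-O(r)$.*

**Proposition 6.2.** *Instance C has $R_{\mathrm{EO}}(0)\le\varepsilon$ and $R^{\mathrm{mon}}_{\mathrm{EO}}(0)\ge\frac12-\varepsilon$.*

**Proposition 6.3.** *Let $r=m\ell$. Instance D has $R_{\mathrm{EO}}(0)\le r$. Every stochastically monotone repair with $\mathcal U_{\mathrm{EO}}(Z)\le r^2$ satisfies*
$$\mathbb E\big[|Z-S|\ \big|\ G=a\big]\ge(1-13\varepsilon)\,r\ln\frac{\varepsilon^6}{2r}-r .$$

## 7 Discussion and Related Work

Preserving order is free for Demographic Parity. For the other metrics of [14], it costs a logarithmic factor in the worst case, and randomized repairs never need to lose more. Three limits of our results should be noted. Theorem 4.4 covers exact parity only. Instances A and B have base rates of order $\sqrt r$, and we have not determined the price at fixed base rates. For fixed group proportions, our leading constant for Equalized Odds is $\max_g\rho_g$ in the lower bound and $1$ in the upper bound.

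The closest work is [14], which supplies the problem and the convexity statement that Proposition 3.1 extends. Its Pareto analysis concerns positive rates only. Its method has since been applied to entity matching [18]. Optimal transport solutions and trade-offs for Demographic Parity appear in [3, 4, 11, 16]. Order within groups is proposed as a requirement in [17], and related monotonicity constraints are studied in [5]. Hardt et al. [8] observed that deterministic thresholds equalize odds only where ROC curves meet, and used randomization to get around this. Proposition 6.2 is a short consequence of their observation. Lazar Reich and Vijaykumar [15] use a constrained transport problem to equalize error rates at one cutoff. We know of no earlier worst-case comparison between order-preserving and unrestricted repairs for label-conditional parity at all thresholds.

Several of our tools are borrowed. Projecting threshold by threshold is isotonic distributional regression [10], which we apply under the law of the positives. Comparing this projection with a Hardy average is an idea from the theory of level functions [19]. Realizing convex order by repeated averaging goes back to Hardy, Littlewood and Pólya [9], and monotone Markov chains are classical [6]. The contribution of Theorem 4.3 is its sharp cost bound. Its closest predecessor is the inequality of Jourdain and Margheriti [12], which has no order constraint. The monotone martingale couplings of [2, 13] are defined by conditions on the support, which differ from stochastic monotonicity.

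## References

[1] R. Barlow, D. Bartholomew, J. Bremner and H. Brunk. *Statistical Inference under Order Restrictions.* Wiley, 1972.

[2] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 2016.

[3] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

[4] E. Chzhen and N. Schreuder. A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*, 2022.

[5] G. Cole and S. Williamson. Avoiding resentment via monotonic fairness. arXiv:1909.01251.

[6] D. Daley. Stochastically monotone Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1968.

[7] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger and S. Venkatasubramanian. Certifying and removing disparate impact. *KDD*, 2015.

[8] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

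[9] G. Hardy, J. Littlewood and G. Pólya. *Inequalities.* Cambridge University Press, 1934.

[10] A. Henzi, J. Ziegel and T. Gneiting. Isotonic distributional regression. *Journal of the Royal Statistical Society B*, 2021.

[11] R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang and S. Chiappa. Wasserstein fair classification. *UAI*, 2019.

[12] B. Jourdain and W. Margheriti. A new family of one dimensional martingale couplings. arXiv:1808.01390.

[13] B. Jourdain and K. Shao. Non-decreasing martingale couplings. arXiv:2305.00565.

[14] K. Kwegyir-Aggrey, A. F. Cooper, J. Dai, J. Dickerson, K. Hines and S. Venkatasubramanian. Repairing regressors for fair binary classification at any decision threshold. arXiv:2203.07490.

[15] C. Lazar Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? arXiv:2002.07676.

[16] T. Le Gouic, J.-M. Loubes and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.

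[17] Z. Lipton, A. Chouldechova and J. McAuley. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.

[18] M. Moslemi and M. Milani. Threshold-independent fair matching through score calibration. arXiv:2405.20051.

[19] G. Sinnamon. Transferring monotonicity in weighted norm inequalities. *Collectanea Mathematica*, 2003.

## A Additional Background on Integral Inequalities

We use two classical facts.

- *Comparison of primitives.* Suppose $h,h'\ge0$ on an interval, and the primitive of $h$ from the left endpoint is everywhere at most that of $h'$. Then $\int h\psi\le\int h'\psi$ for every nonnegative nonincreasing $\psi$. This follows by integrating over the level sets of $\psi$.
- *Chebyshev's association inequality.* A nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.

The factor $\frac14$ in our bounds comes from the next lemma.

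**Lemma A.1.** *Let $\ell>0$, and let $W\in[0,\ell]$ satisfy $\Pr[W>\tau]>0$ for all $\tau<\ell$. Then*
$$\int_0^\ell\frac{d\tau}{\mathbb E[W\mid W>\tau]}\le3+\frac14\ln\frac1{\Pr[W\ge\ell/2]} .$$

*Proof.* Put $H(\tau)=\mathbb E(W-\tau)_+$ and $e(\tau)=H(\tau)/\Pr[W>\tau]$. Let $\tau_0=\mathbb EW$ and $\tau_1=\ell/4$. The denominator equals $\tau+e(\tau)$ and is at least $\max(\tau,\tau_0)$. So $[0,\tau_0]$ contributes at most $1$, and $[\tau_1,\ell]$ contributes at most $\ln4<2$.

If $\tau_0<\tau_1$, use $\frac1{\tau+e}\le\frac14(\frac1\tau+\frac1e)$ and the almost-everywhere identity $1/e=-(\ln H)'$. The remaining interval contributes at most
$$\frac14\ln\frac{\tau_1H(\tau_0)}{\tau_0H(\tau_1)} .$$
Finally, $H(\tau_0)\le\tau_0$ and $H(\tau_1)\ge\tau_1\Pr[W\ge\ell/2]$. ∎

**Lemma A.2.** *Let $0<r\le C$, and let $\omega$ be a measure of mass at most $r$. Suppose a $[0,1]$-valued function $\sigma$ satisfies $\omega(\sigma\le\theta)\le C\theta$ for all $\theta\in(0,1)$. Then $\int\ln\frac1\sigma\,d\omega\le r(1+\ln\frac Cr)$.*

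*Proof.* The integral equals $\int_0^1\omega(\sigma\le\theta)\frac{d\theta}\theta$, which is at most $\int_0^1\min(r,C\theta)\frac{d\theta}\theta=r(1+\ln\frac Cr)$. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Let $Q_g^\gamma$ be the quantile function of $S$ in the population on which $\gamma_g$ conditions. In that population, $T_g(S)$ has quantile function $T_g\circ Q_g^\gamma$ almost everywhere. Hence
$$\int_0^1|\gamma_g-\gamma_{g'}|\,d\tau=\int_0^1|T_g\circ Q^\gamma_g-T_{g'}\circ Q^\gamma_{g'}|\,du,$$
which is convex in $(T_g)$. Maxima and sums preserve convexity, and $\mathcal R$ is the $L^1$ norm of an affine function.

For the second claim, let $T_g$ be the quantile function of $Z$ in group $g$, composed with $F_g$. It reproduces the law of $Z$ in that group and attains the least coupling cost. ∎

### B.2 Proof of Proposition 3.2

Take $\mu_g=2\xi_g$, with $\xi_g$ as in Section 6. The constant repair $0$ is fair and has risk $2\bar m\le2m$.

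At least a fraction $1-m$ of the positives in group $a$ have $S\ge1-m$, and for them $f_\lambda\ge\rho_a(1-m)$. So $f_\lambda$ has mean at least $\rho_a-2m$ among the positives of $a$.

In group $b$, we have $f_\lambda\le4m$ unless $F_b(S)>1-2m$. Among the positives of $b$, the rank $F_b(S)$ has density $2u$, so this exception has probability at most $4m$. The mean of $f_\lambda$ there is at most $8m$. The claim follows because $\mathcal U_{\mathrm{TPR}}$ is at least the difference of the two means. ∎

### B.3 Proof of Theorem 4.2

Fix a group and omit its index. Expectations are taken within that group. Let $\nu(dx)=x\,\mu(dx)$, and change variables to $u=\nu([0,x])\in[0,p]$. Then $\nu$ becomes Lebesgue measure, and $\mu$ has the nonincreasing density $1/x(u)$. For a threshold $\tau$, write $u_0=\nu([0,\tau])$ and $h=h_\tau$.

**The monotone repair.** Let $Z'=T(S)$, where $T$ is the quantile map from the law of $S$ among positives to the law of $Z$ among positives. Almost surely, $\{Z'>\tau\}=\{S>\tau'\}$ for some $\tau'$ with $\nu((\tau',1])=\int h\,d\nu$.

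Suppose $\tau'\le\tau$. Then $\nu((\tau',\tau])\le\int_{x\le\tau}h\,d\nu$. Since $0\le h\le1$, the primitive of $\mathbf 1_{(\tau',\tau]}$ is at most that of $h$ throughout $[0,u_0]$. Comparison of primitives bounds the mass of changed decisions by
$$\mu((\tau',\tau])\le\int_{x\le\tau}h\,d\mu=\Pr[S\le\tau<Z].$$

Suppose $\tau'>\tau$. Then $\nu((\tau,\tau'])\le\int_{x>\tau}(1-h)\,d\nu$, and so
$$\mu((\tau,\tau'])\le\mathbf 1_{\tau<r}+\frac{\mathbb E[S\,\mathbf 1_{Z\le\tau<S}]}{\max(\tau,r)} .$$

For any nonnegative nonincreasing $\psi$ and $0\le z<x$,
$$x\int_z^x\psi\le(x-z)\int_0^x\psi. \tag{2}$$
Integrate the two bounds over $\tau$, using (2) with $\psi(\tau)=1/\max(\tau,r)$. This gives
$$\mathbb E|Z'-S|\le\mathbb E(Z-S)_++r+(1+\ln\tfrac1r)\,\mathbb E(S-Z)_+ .$$
Averaging over groups proves the first bound.

**Algorithm 1 is well defined.** The functions $\tilde h_\tau=\Pi h_\tau$ take values in $[0,1]$, decrease with $\tau$, and are right-continuous in $\tau$ as elements of $L^2$. They equal $1$ for $\tau<0$ and $0$ for $\tau\ge1$. Choosing versions at rational thresholds and taking right limits therefore defines a repair $Z''$ with these acceptance functions. It is stochastically monotone. It has the same true positive rates as $Z$ because $\Pi$ preserves integrals.

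**Promotions.** The primitive of $\tilde h$ is at most that of $h$. Hence
$$\int_{x\le\tau}\tilde h\,d\mu\le\int_{x\le\tau}h\,d\mu=\Pr[S\le\tau<Z]. \tag{3}$$

**Demotions.** If $u_0=p$, there are none. Otherwise, define on $(u_0,p]$
$$\psi(u)=\int_u^p\frac{1-h(v)}{v-u_0}\,dv,\qquad \Psi(u)=\int_{u_0}^u\psi=\int_{u_0}^p(1-h(v))\min\Big(1,\frac{u-u_0}{v-u_0}\Big)dv .$$
The function $\Psi$ is concave, and $\Psi(u)\ge\int_{u_0}^u(1-h)$. So the function equal to $0$ on $[0,u_0]$ and to $(u-u_0-\Psi(u))_+$ afterwards is a convex minorant of the primitive of $h\mathbf 1_{u>u_0}$.

It follows that the primitive of $\Pi(h\mathbf 1_{u>u_0})$ vanishes at $u_0$ and is at least $u-u_0-\Psi(u)$ afterwards. Since $\tilde h\ge\Pi(h\mathbf 1_{u>u_0})$, we obtain $\int_{u_0}^u(1-\tilde h)\le\Psi(u)$.

Put $M(\tau,x)=\mathbb E[S\mid\tau<S\le x]$. For $\mu$-almost every $x$, this is defined for all $\tau<x$. Comparison of primitives and Fubini's theorem give
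$$\int_{x>\tau}(1-\tilde h)\,d\mu\le\int_{u_0}^p\frac{\psi(u)}{x(u)}\,du=\int_{x>\tau}(1-h(x))\frac{\mu((\tau,x])}{\nu((\tau,x])}\,\nu(dx)=\mathbb E\Big[\frac{S\,\mathbf 1_{Z\le\tau<S}}{M(\tau,S)}\Big].$$
The function $1/M(\cdot,x)$ is nonincreasing. Integrate over $\tau$, apply (2), and then apply Lemma A.1 to $W=S\mathbf 1_{S\le x}$ with $\ell=x$. Writing $\sigma(x)=\mu([x/2,x])$, we get
$$\mathbb E(S-Z'')_+\le\mathbb E\Big[(S-Z)_+\Big(3+\tfrac14\ln\tfrac1{\sigma(S)}\Big)\Big]. \tag{4}$$

**Averaging the logarithm.** For $x\in(2^{-k-1},2^{-k}]$ we have $\sigma(x)\ge\mu((2^{-k-1},x])$. The points of this interval with $\sigma\le\theta$ therefore have mass at most $\theta$. Summing over $k\ge0$,
$$\mathbb E\big[(S-Z)_+\mathbf 1_{\sigma(S)\le\theta}\big]\le\sum_{k\ge0}2^{-k}\theta=2\theta .$$
Let $r_g=\mathbb E|Z-S|$ be the risk within the group. By (3), (4) and Lemma A.2,
$$\mathbb E|Z''-S|\le3r_g+\tfrac14r_g\big(1+\ln\tfrac2{r_g}\big)\le\tfrac14r_g\ln\tfrac1{r_g}+4r_g .$$
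The right side is concave and increasing on $[0,1]$. Jensen's inequality over the groups finishes the proof. ∎

### B.4 Proof of Theorem 4.3

We begin with step functions. Suppose that $Q$ and $q$ take values $x_1<\dots<x_n$ and $y_1<\dots<y_n$ on $n$ equal cells. We may assume $w>0$, since otherwise $V=U$ works. Put
$$D_k=\sum_{l\le k}(y_l-x_l)\ge0,\qquad z_l(t)=(1-t)x_l+ty_l\quad(0\le t\le1).$$
Then $D_0=D_n=0$, and $z_l(t)$ is strictly increasing in $l$.

**Step 1: Decomposition into intervals.** For $I=\{i,\dots,j\}$ with $i<j$, let $\omega_I$ be the length of the set of levels $\theta>0$ at which $\{i,\dots,j-1\}$ is a maximal run of $\{k:D_k>\theta\}$. A run has $\max I=j$ exactly when $D_j\le\theta<D_{j-1}$, and similarly at the left end. Therefore
$$\sum_{I:\ i\le k<j}\omega_I=D_k,\qquad\sum_{I:\ \max I=j}\omega_I=(x_j-y_j)_+,\qquad\sum_{I:\ \min I=i}\omega_I=(y_i-x_i)_+. \tag{5}$$
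In particular, $\sum_I\omega_I=nw/2$. If $\omega_I>0$, then $D_{i-1}<D_{j-1}$ and $x_j>y_j$.

**Step 2: A generator for each interval.** Fix $t$ and $I$, and write $\bar z(B)$ for the average of $z_l(t)$ over $l\in B$. For $i\le k<j$, split $I$ into $I_k^-=\{i,\dots,k\}$ and $I_k^+=\{k+1,\dots,j\}$. Define
$$\Delta_k=\bar z(I_k^+)-\bar z(I_k^-),\qquad\alpha_k=\frac1{|I_k^-|\Delta_k},\qquad\beta_k=\frac1{|I_k^+|\Delta_k}.$$
We have
$$1/\alpha_k=|I|\,\big(\bar z(I_k^+)-\bar z(I)\big),\qquad1/\beta_k=|I|\,\big(\bar z(I)-\bar z(I_k^-)\big).$$
Both $\bar z(I_k^+)$ and $\bar z(I_k^-)$ increase with $k$, so $\alpha_k$ decreases and $\beta_k$ increases. Set $\alpha_j=\beta_{i-1}=0$.

Let $A_I(t)$ be the Markov generator on $\{1,\dots,n\}$ whose only jumps are between states $l,l'\in I$, at the nonnegative rates
$$A_I(l,l')=\begin{cases}\alpha_{l'-1}-\alpha_{l'},&l<l',\\ \beta_{l'}-\beta_{l'-1},&l>l'.\end{cases}$$
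Let $e_k$ be the column vector with entries $\mathbf 1_{l>k}$. Telescoping gives
$$A_Ie_k=\alpha_k\mathbf 1_{I_k^-}-\beta_k\mathbf 1_{I_k^+}\quad\text{for }i\le k<j,\qquad A_Ie_k=0\quad\text{otherwise}. \tag{6}$$
For $i\le k<j$, this has three consequences.

- The entries of $A_Ie_k$ sum to zero.
- With $z(t)$ regarded as a row vector, $z(t)A_Ie_k=-1$.
- For small $\epsilon>0$, the vector $e_k+\epsilon A_Ie_k$ is nondecreasing. Its successive values are $0,\ \epsilon\alpha_k,\ 1-\epsilon\beta_k,\ 1$.

**Step 3: The chain.** Let $(J_t)_{0\le t\le1}$ start uniformly and have generator $A(t)=\sum_I\omega_IA_I(t)$. This generator is continuous on $[0,1]$. Let $K$ be the transition matrix from time $0$ to time $1$.

The vectors $e_0,\dots,e_{n-1}$ form a basis. By the first consequence of (6), every $J_t$ is uniform. By the second consequence and (5),
$$z(t)A(t)e_k=-D_k=\sum_{l>k}(y_l-x_l)=z'(t)e_k .$$
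Thus $z$ solves the forward equation $z'=zA$, and $y=xK$. Since $J_0$ and $J_1$ are uniform, this says that $\mathbb E[x_{J_0}\mid J_1]=y_{J_1}$.

Every nondecreasing vector is a constant plus a nonnegative combination of the $e_k$. By the third consequence and averaging over $I$, the matrix $\mathrm{Id}+\epsilon A(t)$ preserves nondecreasing vectors for small $\epsilon$, uniformly in $t$. The matrix $K$ is a limit of products of such matrices, so it preserves them too.

Choose $U$ and $V$ uniformly in cells $J_0$ and $J_1$, independently given the chain. Properties 1 and 2 follow.

**Step 4: The cost as a sum over cuts.** The distance $|x_{J_0}-y_{J_1}|$ is at most the total variation of the path $t\mapsto z_{J_t}(t)$. The motion between jumps contributes $\int_0^1\mathbb E|y_{J_t}-x_{J_t}|\,dt=w$ in expectation.

The length of a jump is the sum of $z_{k+1}-z_k$ over the cuts $k$ that it crosses. Under the uniform law, $A_I$ crosses cut $k$ at rate $2/(n\Delta_k)$. Hence
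$$\mathbb E|x_{J_0}-y_{J_1}|\le w+\frac2n\int_0^1\sum_I\omega_I\Lambda_I(t)\,dt,\qquad\Lambda_I=\sum_{k=i}^{j-1}\frac{z_{k+1}-z_k}{\Delta_k}. \tag{7}$$

Let $W$ be uniform on $\{z_l:l\in I\}$, with mean $\bar z$. Then
$$\Lambda_I=\int_{z_i}^{z_j}\frac{d\tau}{\mathbb E[W\mid W>\tau]-\mathbb E[W\mid W\le\tau]} .$$
For $\tau\ge\bar z$, bound the denominator below by $\mathbb E[W-\bar z\mid W>\tau]$. For $\tau<\bar z$, bound it below by $\mathbb E[\bar z-W\mid W\le\tau]$. Lemma A.1, applied to $(W-\bar z)_+$ and $(\bar z-W)_+$, gives
$$\Lambda_I\le6+\tfrac14\ln\tfrac1{P_I^+}+\tfrac14\ln\tfrac1{P_I^-}, \tag{8}$$
where $P_I^+=\Pr[W\ge\frac{\bar z+z_j}2]$ and $P_I^-=\Pr[W\le\frac{\bar z+z_i}2]$.

**Step 5: Averaging the logarithms.** Fix $t<1$ and put $d_j=(x_j-y_j)_+$. If $\omega_I>0$, Step 1 gives
$$\sum_{l\in I}(x_l-y_l)=D_{i-1}-D_j\le D_{j-1}-D_j=d_j .$$
Since $|I|\ge2$, the average of $x-y$ over $I$ is at most $d_j/2$. As $z=y+(1-t)(x-y)$ and $y$ is increasing, it follows that $z_j-\bar z\ge(1-t)d_j/2$. Consequently
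$$P_I^+\ge\sigma_j:=\tfrac1n\,\#\big\{l\le j:\ z_l\ge z_j-(1-t)d_j/4\big\},$$
because each index counted satisfies $z_l\ge(\bar z+z_j)/2$ and so lies in $I$.

Let $\theta\in(0,1)$ and $N=\lfloor\theta n\rfloor$, and set $z_l=0$ for $l\le0$. We claim that $\sigma_j\le\theta$ implies
$$(1-t)d_j/4\le z_j-z_{j-N}.$$
If $j>N$, the index $j-N$ cannot be counted in $\sigma_j$, since otherwise $N+1$ indices would be. If $j\le N$, use $z_j\ge(1-t)x_j\ge(1-t)d_j$. This proves the claim.

The nonnegative differences $z_j-z_{j-N}$ sum to at most $N$. Therefore
$$\frac1n\sum_{j:\ \sigma_j\le\theta}d_j\le\frac{4\theta}{1-t}.$$
The weights $d_j/n$ have total mass $w/2$. By (5) and Lemma A.2,
$$\frac1n\sum_I\omega_I\ln\frac1{P_I^+}\le\frac1n\sum_jd_j\ln\frac1{\sigma_j}\le\frac w2\Big(1+\ln\frac8{(1-t)w}\Big).$$
Reflecting $[0,1]$ and reversing the indices gives the same bound for $P_I^-$. Insert both bounds into (7) and (8), and use $\int_0^1\ln\frac1{1-t}\,dt=1$. We obtain
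$$\mathbb E|x_{J_0}-y_{J_1}|\le w+6w+\frac w2\Big(2+\ln\frac8w\Big)\le\frac w2\ln\frac1w+10w .$$

**Step 6: General quantile functions.** Let
$$x_l=(n-1)\int_{(l-1)/n}^{l/n}Q+\frac l{n^2},$$
and define $y_l$ from $q$ in the same way. These sequences are strictly increasing, lie in $[0,1]$, and satisfy $D_k\ge0$ and $D_n=0$. The associated step functions $Q_n,q_n$ converge to $Q,q$ in $L^1$.

Let $(U,V)$ be a weak subsequential limit of the pairs $(U_n,V_n)$ built above. Its marginals are uniform, so the joint distribution functions converge pointwise. Property 1 is equivalent to concavity of $u\mapsto\Pr[U\le u,V\le v]$ for every $v$, and this passes to the limit.

Because all marginals are uniform, we may approximate $Q$ and $q$ in $L^1$ by continuous functions, with errors in expectation that do not depend on $n$. Hence $\mathbb E|Q_n(U_n)-q_n(V_n)|\to\mathbb E|Q(U)-q(V)|$. Likewise, for continuous $\psi$, the identity $\mathbb E[(Q_n(U_n)-q_n(V_n))\psi(V_n)]=0$ passes to the limit. This proves Properties 2 and 3.

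**Step 7: Sharpness.** Take $Q=Q_a$ and $q=Q_b$ in Instance D. Section B.8, which does not use the present theorem, gives a repair that costs $r$ in each group and has a common output law. So $w\le2r$. Under that repair, the conditional mean of $S$ given the output in group $a$ has law $\mu_b$. So $q\prec Q$.

Given any $(U,V)$ with Properties 1 and 2, output $q(V)$ in group $a$, with $U=F_a(S)$, and output $S$ in group $b$. This repair is stochastically monotone and has $\mathcal U_{\mathrm{EO}}=0$. By Proposition 6.3, for fixed $\varepsilon$ and $m\to0$,
$$\mathbb E|Q(U)-q(V)|\ge(1-13\varepsilon-o(1))\,r\ln\tfrac1r\ge(1-13\varepsilon-o(1))\,\tfrac w2\ln\tfrac1w .$$
Since $w\to0$ and $\varepsilon$ is arbitrary, the factor $\frac12$ is optimal. ∎

### B.5 Proof of Theorem 4.4

Use the notation of Algorithm 2. Each $\eta_g$ is an increasing bijection of $[0,1]$. Bayes' rule gives
$$\mathbb E[S\mid Z,G]=\Pr[Y=1\mid Z,G]=\eta_G(L),\qquad\Pr[G=g\mid Z]=\pi_L(g).$$
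Thus $q_g\prec Q_g$. Jensen's inequality gives $\mathbb E|Z-\eta_G(L)|\le r$, and hence $\mathbb E|S-\eta_G(L)|\le2r$. The distances $w_g=\int|Q_g-q_g|$ therefore satisfy $\sum_g\rho_gw_g\le2r$.

**Fairness.** Within each group, $L'$ has the law of $L$. By Property 2 of Theorem 4.3, $\Pr[Y=1\mid L',G]=\eta_G(L')$. So $(L',Y,G)$ has the law of $(L,Y,G)$. Since $L$ is a function of $Z$, it is independent of $G$ given $Y$. The same then holds for $Z'=z(L')$.

**Order.** The value $\eta_g(l)$ is nondecreasing in both $l$ and $p_g$. For $l<l'$, the ratio
$$\frac{pl'+(1-p)(1-l')}{pl+(1-p)(1-l)}$$
increases with $p$, since its derivative has numerator $l'-l$. So the law of $p_g$ under $\pi_l$ increases stochastically with $l$. The law of $\eta_g(l)$ under $\pi_l$ then does too, and its smallest median $z(l)$ is nondecreasing. Within each group, $Z'$ is thus a nondecreasing function of $V$. Property 1 makes it stochastically monotone.

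**Risk.** Given $Z$, the number $z(L)$ is a median of $\eta_G(L)$. Therefore
$$\mathbb E|z(L')-\eta_G(L')|=\mathbb E|z(L)-\eta_G(L)|\le\mathbb E|Z-\eta_G(L)|\le r .$$
The function $\frac w2\ln\frac1w+10w$ is concave and increasing on $[0,2]$. Property 3 and Jensen's inequality give
$$\mathbb E|\eta_G(L')-S|\le r\ln\tfrac1{2r}+20r .$$
Adding the last two bounds proves the theorem. ∎

### B.6 Proof of Proposition 6.1

**A cheap repair.** Leave group $b$ and all scores in $[s,\frac12]$ unchanged. On the rest of group $a$, apply the nondecreasing map that carries $x\,\xi_a(dx)$ to $x\,\xi_b(dx)$. This equalizes true positive rates.

The first measure gives $[0,m^2]$ mass at most $m^2/4$. The second gives $[0,z]$ mass $z^2/(16\bar m)$ for $z\le4\bar m$. So $[0,m^2]$ is mapped into $[0,2m^{3/2}]$, at a cost of at most $m^{3/2}$ within group $a$. The top interval costs at most $m$. The total risk is at most $r$.

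**A constraint at each threshold.** First consider a repair with exact parity, and fix $\tau\in[s,\frac12]$. The integral $\int_{x>\tau}x\,d\mu_g$ is larger in group $a$ than in group $b$ by $\delta=m(1-m/2)$. The base rates are equal, so parity forces
$$\delta\le\int_{x>\tau}x(1-h_{a,\tau})\,d\mu_a+\int_{x\le\tau}x\,h_{b,\tau}\,d\mu_b\le\int_{x>\tau}x(1-h_{a,\tau})\,d\mu_a+\tau\phi_b(\tau). \tag{9}$$

**Instance A.** On $[s,\frac12]$, the density of $\mu_a$ is at least $\frac12\sqrt m\,x^{-3/2}$. For $4m\le\tau\le\frac14$, let $\tau^*=(\sqrt\tau+\sqrt m)^2\le\frac12$. Then $\int_\tau^{\tau^*}x\,d\mu_a\ge m\ge\delta$.

A monotone repair either rejects all of $(\tau,\tau^*]$ in group $a$, or accepts everything above $\tau^*$. In the first case, $\phi_a\ge\delta/\tau^*$. In the second, (9) gives $\phi_a+\phi_b\ge\delta/\tau^*$. By (1),
$$\mathcal R\ge\frac\delta2\int_{4m}^{1/4}\frac{d\tau}{(\sqrt\tau+\sqrt m)^2}\ge\frac\delta2\int_{4m}^{1/4}\Big(1-2\sqrt{\frac m\tau}\Big)\frac{d\tau}\tau\ge\frac\delta2\Big(\ln\frac1{16m}-2\Big).$$

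**Instance B.** Let $M(\tau)=\mathbb E[S\mid S>\tau,\ G=a]\ge\tau$. For a stochastically monotone repair, Chebyshev's inequality bounds the last integral in (9) by $M(\tau)\phi_a$. Hence $\phi_a+\phi_b\ge\delta/M(\tau)$.

On $[s,\frac12]$, the density of $\mu_a$ is $Cmx^{-3}$ for some $C\ge1$. Therefore
$$\frac1{M(\tau)}\ge\frac{\frac12Cm(\tau^{-2}-4)}{Cm/\tau+m}\ge\frac{1-4\tau^2}{2\tau(1+\tau)}\ge\frac1{2\tau}-\frac32 .$$
Integrating over $[\sqrt m,\frac12]$ gives $\mathcal R\ge\frac\delta8\big(\ln\frac1{4m}-3\big)$.

**Positive tolerance.** Without exact parity, the left side of (9) drops by at most $|\mathrm{TPR}_a(\tau)-\mathrm{TPR}_b(\tau)|$. Both arguments divide it by a number that is at least $4m$. A tolerance of $r^2$ thus lowers the bounds by at most $r^2/(4m)=O(r)$. Since $\delta/2=r(1-O(\sqrt m))$, the proposition follows. ∎

### B.7 Proof of Proposition 6.2

The base rates are equal. So Equalized Odds at a threshold means that $\int h\,d\mu_g$ and $\int(x-\frac12)h\,d\mu_g$ are both the same in the two groups.

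Output $\mathbf 1_{S>1/2}$, except that in group $a$ the output is flipped on the central $\varepsilon/2$ fraction of each of the two intervals. For every $\tau\in[0,1)$, the two integrals equal $\frac12$ and $(1-\varepsilon)^2/4$ in both groups. The risk is at most $\varepsilon/2+\varepsilon/2$ in group $a$, and it equals $\frac12-\frac12(1-\varepsilon)^2\le\varepsilon$ in group $b$.

At a given threshold, a fair monotone repair accepts the same top fraction $u$ of each group. The integral of $x-\frac12$ over the accepted set in group $b$ is then $1-\varepsilon$ times the one in group $a$. The latter is positive if $0<u<1$. Hence $u\in\{0,1\}$ at every threshold, and the repair is almost surely constant.

In either group, the risk of a constant is at least half the distance between the midpoints of the two intervals. This is at least $(1-\varepsilon)^2/2\ge\frac12-\varepsilon$. ∎

### B.8 Proof of Proposition 6.3

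**A cheap repair.** Since $\ell'>\frac12+\varepsilon$, the uniform blocks are disjoint from the support of $\beta$. In group $a$, add $\ell$ to the scores in $[0,\varepsilon]$. In group $b$, add $\ell-\ell'=\ell\varepsilon/(1+\varepsilon)$ to the scores in $[\ell',\ell'+\varepsilon]$. Each group pays $m\ell=r$.

Both outputs have law $\beta+(m+m/\varepsilon)\mathrm{Un}[\ell,\ell+\varepsilon]$. In both groups, the conditional mean of $S$ given output $z$ is $z$ on the support of $\beta$, and $z-(\ell-\ell')$ on the block. So the joint law of output and label is the same in both groups.

**A constraint at each threshold.** Note that $s\le\sqrt m\le\varepsilon^3$. Consider thresholds $\tau=\frac12\pm d$ with $s/\varepsilon\le d\le\varepsilon^2$. The uniform blocks have the same total mass and first moment in the two groups, and only $[0,\varepsilon]$ lies below $\tau$. Hence
$$\int(x-\tau)_+\,d\mu_a-\int(x-\tau)_+\,d\mu_b=m(\tau-\tfrac\varepsilon2)\ge m(\tfrac12-\varepsilon).$$
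Let $\zeta(\tau)$ be the sum of the absolute TPR and FPR gaps of a repair. Since $x-\tau=(1-\tau)x-\tau(1-x)$ and the base rates agree,
$$\int(x-\tau)h_{a,\tau}\,d\mu_a\le\int(x-\tau)h_{b,\tau}\,d\mu_b+\zeta(\tau)\le\int(x-\tau)_+\,d\mu_b+\zeta(\tau).$$
Combining the two displays gives
$$\int|x-\tau|\,\big|h_{a,\tau}-\mathbf 1_{x>\tau}\big|\,d\mu_a\ge m(\tfrac12-\varepsilon)-\zeta(\tau). \tag{10}$$

**Mean distance from the threshold.** We show that, under $\mu_a$, the conditional mean of $|x-\tau|$ on each side of $\tau$ is at most $Cd$, where $C=(1+6\varepsilon)/(1-\varepsilon^2)$. Each uniform block contributes at most $3m$ to $\int|x-\frac12|\,d\mu_a$, and
$$3m\le3s^2/\varepsilon\le3\varepsilon s^2/d\le3\varepsilon^3d .$$

The side not containing $\frac12$ has mass at least $\frac{s^2}2(d^{-2}-\varepsilon^{-2})\ge(1-\varepsilon^2)\frac{s^2}{2d^2}$. The integral of $|x-\tau|$ over it is at most $\frac{s^2}{2d}+3m\le(1+6\varepsilon)\frac{s^2}{2d}$.

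The side containing $\frac12$ has mass at least $1-\frac{s^2}{2d^2}-\frac{s^2}{\varepsilon^2}\ge1-\varepsilon^2$. The integral of $|x-\tau|$ over it is at most $d+s+3m\le(1+6\varepsilon)d$.

Both ratios are at most $Cd$.

**Integration.** For a stochastically monotone repair, $|h_{a,\tau}-\mathbf 1_{x>\tau}|$ is a nonincreasing function of $|x-\tau|$ on each side of $\tau$. By Chebyshev's inequality, the left side of (10) is at most $Cd\,\phi_a(\tau)$.

Integrate over both ranges of thresholds, using $1/d\le\varepsilon/s\le m^{-1/2}$ and $\int\zeta\le r^2$:
$$\int_0^1\phi_a\ge\frac{(1-2\varepsilon)m}C\ln\frac{\varepsilon^3}s-\frac{r^2}{\sqrt m}\ge\frac{1-2\varepsilon}{C(1+4\varepsilon)}\,r\ln\frac{\varepsilon^6}m-r .$$
The last step uses $s\le\sqrt m$ and $r=\frac m2(1+4\varepsilon)\le m$. The leading fraction is at least $1-13\varepsilon$, and $m\le2r$. ∎

### B.9 Proof of Theorem 4.1

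The logarithmic upper bounds follow by applying Theorems 4.2 and 4.4 to fair repairs whose risks approach the infimum. The constant repair $\frac12$ shows that $\Phi^{\mathrm{mon}}_{\mathrm{EO}}\le\frac12$.

Proposition 6.1 gives both lower bounds for TPR, since $(m+m^{3/2})/2$ takes every sufficiently small positive value. Replacing $(S,Y,Z)$ by $(1-S,1-Y,1-Z)$ preserves risk and both notions of monotonicity, and it exchanges $\mathcal U_{\mathrm{TPR}}$ with $\mathcal U_{\mathrm{FPR}}$. This settles FPR.

Letting $\varepsilon\to0$ in Proposition 6.2 gives $\Phi^{\mathrm{mon}}_{\mathrm{EO}}(r)=\frac12$ for every $r>0$. Finally, apply Proposition 6.3 with $\varepsilon=1/\ln\frac1r$, $m=r/\ell$ and $\rho_a=1-\varepsilon$. The conditions $\varepsilon\le1/20$ and $m\le\varepsilon^6$ hold for small $r$, and we obtain
$$\Phi^{\mathrm{sto}}_{\mathrm{EO}}(r)\ge r\ln\tfrac1r-O\big(r\ln\ln\tfrac1r\big).\qquad∎$$
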